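\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dVI}{d_G^{\mathrm{VI}}}
\newcommand{\dVD}{d_G^{\mathrm{VD}}}
\newcommand{\dMK}{d_G^{(\kappa)}}
\newcommand{\LVI}{L_{\mathrm{VI}}}
\newcommand{\LVD}{L_{\mathrm{VD}}}
\newcommand{\gVI}{\Delta_{\mathrm{VI}}}
\newcommand{\gVD}{\Delta_{\mathrm{VD}}}
\newcommand{\gMK}{\Delta_{\kappa}}
\newcommand{\EE}{\mathbb{E}}

\title{On a Short Proof of Split Awareness\\ for Graph-Informed Partition Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
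A distance between partitions of a graph should charge more for a split that
does more damage to the graph. Bhattacharyya, Sang and Mallick proved this for
their Mirkin, variation of information and van Dongen distances in two
stochastic block models, with a separate calculation for each distance and each
model. We obtain all six almost sure limits from the contingency table of a
single split, in which only one row and one column contribute. The signs of the
limits are then either immediate or given by Gibbs' inequality. The proof is
self-contained and needs no differentiation or case analysis. It also shows that
the intra-community ordering for the van Dongen distance requires no condition
on the edge probability between communities.
\end{abstract}

\noindent\textbf{Keywords:} contingency table; Gibbs' inequality; graph
partition; stochastic block model; van Dongen metric; variation of information

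\section{Introduction}

Distances between partitions are used to score clustering algorithms
\citep{meila2007} and to summarize posterior distributions over clusterings
\citep{wade2018}. When the objects being clustered are the vertices of a graph,
two splits with the same block sizes can sever very different numbers of edges.
One would like a guarantee that the chosen distance tells such splits apart.

The classical distances of \citet{mirkin1970}, \citet{dongen2000} and
\citet{meila2007} see only vertex labels. \citet{poulin2020} brought in the
graph by encoding a connected partition as a binary labelling of the edges.
\citet{bsm2026}, henceforth BSM, built metrics by applying classical distances
to induced partitions of the edge set. Their main results, Theorems~4 and~5 of
their paper, compare two competing splits in a stochastic block model. They show
that the suitably scaled difference of the two distances has an explicit
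positive limit, a property called \emph{split awareness}. We know of no proof
other than the original one, which treats the six statements one at a time. For
variation of information it bounds an error term, applies a convex transfer
inequality twice, and differentiates the limiting function. For the van Dongen
distance it finds the eventually largest edge class, evaluates sums of maxima,
and distinguishes three ranges of a size ratio.

Our contribution is to replace these calculations by one argument. We compute
the distance across a split once, in an arbitrary graph
(Lemma~\ref{lem:split}), and pass to the limit once (Lemma~\ref{lem:limit}).
Each of the two theorems then follows by substituting expected edge counts, and
one inequality settles the sign for variation of information in both. The same
contingency table proves the local refinement theorem of BSM without their
two-case construction of a permutation.

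The ingredients are known. \citet[equation~(5)]{xiang2012} wrote both variation
of information and the van Dongen distance as sums over rows and columns; see
also \citet{rabbany2014}. The expressions in Lemma~\ref{lem:split} equal the
local scores that BSM list as examples in their Section~3.1, although their
proofs of split awareness do not invoke those scores. The simplification comes
from writing the scores in a common homogeneous form and deducing everything
from it. We prove all five theorems of BSM, under their numbering, and assume
none of their results. The proofs are in the appendices.

\section{Construction of the metrics}\label{sec:construction}

The constructions in this section are those of BSM. Write $\Pi(X)$ for the set
of partitions of a finite set $X$. Fix a finite simple graph $G=(V,E)$ with
$m=|E|>0$. For $C\subseteq V$, let $E(C)$ be the set of edges with both ends in
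$C$. For $P\in\Pi(V)$, let $E_0(P)$ be the set of edges that join different
blocks. The partitions whose blocks all induce connected subgraphs are called
\emph{contiguous}, and they form the set $\Pi_G(V)$. Adjoin a new element to get
$E^\star=E\cup\{\star\}$, and let $\varphi(P)\in\Pi(E^\star)$ consist of
$E_0(P)\cup\{\star\}$ and the non-empty sets $E(C)$, $C\in P$.

\begin{definition}[Graph-informed distances]
Given a metric $\phi$ on $\Pi(E^\star)$ and a metric $\rho$ on the subsets of
$E$, put, for $P,Q\in\Pi(V)$,
\[
d_G(P,Q;\phi)=\phi\{\varphi(P),\varphi(Q)\},\qquad
d_G(P,Q;\rho)=\rho\{E_0(P),E_0(Q)\}.
\]
\end{definition}

\begin{theorem}[Edge-partition metric]\label{thm:metric}
The restriction of $d_G(\cdot,\cdot;\phi)$ to $\Pi_G(V)$ is a metric.
\end{theorem}

\begin{theorem}[Cut metric]\label{thm:cutmetric}
The restriction of $d_G(\cdot,\cdot;\rho)$ to $\Pi_G(V)$ is a metric.
\end{theorem}

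\noindent\textit{Examples.}
Taking $\rho$ to be the size of the symmetric difference gives the Mirkin
distance $\dMK(P,Q)=|E_0(P)\triangle E_0(Q)|$. For $R,S\in\Pi(X)$, the
\emph{contingency table} has entries $n_{ij}=|R_i\cap S_j|$. Variation of
information, $H(R)+H(S)-2I(R,S)=H(S\mid R)+H(R\mid S)$, and the van Dongen
metric are
\begin{align*}
\phi_{\mathrm{VI}}(R,S)&=\frac1{|X|}\sum_{n_{ij}>0}n_{ij}
 \Bigl(\log\frac{|R_i|}{n_{ij}}+\log\frac{|S_j|}{n_{ij}}\Bigr),\\
\phi_{\mathrm{VD}}(R,S)&=2-\frac1{|X|}
 \Bigl(\sum_i\max_j n_{ij}+\sum_j\max_i n_{ij}\Bigr).
\end{align*}
With $X=E^\star$ they give the distances $\dVI$ and $\dVD$.

\medskip
These two metrics have the same shape. For a non-negative vector $x$, write
$|x|=\sum_ix_i$ and, with $0\log0=0$, define
\[
\LVI(x)=|x|\log|x|-\sum_ix_i\log x_i=\sum_{x_i>0}x_i\log\frac{|x|}{x_i},
\qquad
\LVD(x)=|x|-\max_ix_i.
\]
On probability vectors these are the entropies of logarithmic loss and zero-one
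loss \citep[Section~3.5]{grunwald2004}. From now on $(L,d)$ stands for either
$(\LVI,\dVI)$ or $(\LVD,\dVD)$. The formulas show that $L$ is continuous,
ignores zero entries, and is homogeneous: $L(tx)=tL(x)$ for $t>0$. They also
show that $L(x)$ is positive if $x$ has at least two non-zero entries, and zero
otherwise. The definitions of $\phi=\phi_{\mathrm{VI}}$ and
$\phi=\phi_{\mathrm{VD}}$ both read
\begin{equation}\label{eq:rowcol}
|X|\,\phi(R,S)=\sum_iL(\text{row }i)+\sum_jL(\text{column }j).
\end{equation}

We will use Gibbs' inequality \citep[Chapter~2]{cover1991} in the following
form. For vectors $x,y$ with positive entries,
\begin{equation}\label{eq:gibbs}
\LVI(x)-\LVI(y)\ \ge\ \sum_i(x_i-y_i)\log\frac{|x|}{x_i}.
\end{equation}
Indeed, with $\theta_i=x_i|y|/(y_i|x|)$, the left side minus the right side is
$-\sum_iy_i\log\theta_i\ge\sum_iy_i(1-\theta_i)=0$.

\section{Graph-aware properties of the metrics}\label{sec:properties}

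We first describe a single split in an arbitrary graph, and then specialize to
the two block models.

\subsection{Local refinement criterion}

Call $B$ a \emph{split} of $A\in\Pi(V)$ if it arises by dividing one block
$C\in A$ into two non-empty sets $C_1$ and $C_2$. Its \emph{profile} is
$(a,b,c)$, where $a=|E(C_1)|$, $b=|E(C_2)|$, and $c$ counts the edges between
$C_1$ and $C_2$. Put $\eta=|E_0(A)|+1$. The split breaks $E(C)$ into three
pieces, adds the third to the cut class, and changes nothing else.
Table~\ref{tab:split} records this.

\begin{table}[ht]
\centering
\caption{Contingency table of $\varphi(A)$ (rows) and $\varphi(B)$ (columns).
Each block $C'\ne C$ of $A$ has its own row and column, which are zero off the
diagonal. An empty edge set gives a row or column of zeros, which may be
deleted.}
\label{tab:split}
\medskip
\begin{tabular}{c|ccc|c}
 & $E(C_1)$ & $E(C_2)$ & $E_0(B)\cup\{\star\}$ & $E(C')$\\
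\hline
$E(C)$ & $a$ & $b$ & $c$ & $0$\\
$E_0(A)\cup\{\star\}$ & $0$ & $0$ & $\eta$ & $0$\\
\hline
$E(C')$ & $0$ & $0$ & $0$ & $|E(C')|$
\end{tabular}
\end{table}

\begin{lemma}[Distance across a split]\label{lem:split}
For every split $B$ of $A$, whether or not the partitions are contiguous,
\[
\dMK(A,B)=c,\qquad d(A,B)=\frac{L(a,b,c)+L(c,\eta)}{m+1}.
\]
\end{lemma}

Next let $G$ be a random graph with independent edges, and let $A$ and its split
$B$ be non-random. All three depend on the number of vertices $N$, which runs
through an infinite set of integers. The graphs for different $N$ may be coupled
in any way.

\begin{lemma}[Limiting distance across a split]\label{lem:limit}
Let $s_N>0$ satisfy $\sum_N1/s_N<\infty$. Suppose that there are finite limits
\[
\EE(a,b,c)/s_N\to x=(x_1,x_2,x_3),\qquad
\EE|E_0(A)|/s_N\to z,\qquad
\EE m/s_N\to\tau>0.
\]
Then, almost surely,
\[
\frac{\dMK(A,B)}{s_N}\to x_3,\qquad
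d(A,B)\to\frac{L(x)+L(x_3,z)}{\tau}.
\]
\end{lemma}

The table also yields the local refinement theorem, which is not needed for
split awareness. A metric $\phi$ or $\rho$ is \emph{permutation-invariant} if
applying one permutation of the ground set to both arguments preserves its
value.

\begin{theorem}[Local refinement scores]\label{thm:local}
Let $A\in\Pi_G(V)$, and let $d_G$ come from a permutation-invariant $\phi$ or
$\rho$. There is a score $F_A$ on the contiguous splits of $A$ such that
\[
F_A(B_1)\le F_A(B_2)\iff d_G(A,B_1)\le d_G(A,B_2),
\]
and $F_A(B)$ is determined by $\mu=a+b+c$ and $\alpha=(a,b,c)/\mu$,
symmetrically in $a$ and $b$.
\end{theorem}

\subsection{Inter-community split awareness}

Each of the two models comes with a partition $A$ and two splits $B_1,B_2$ of
it. Write $\gMK=\dMK(A,B_1)-\dMK(A,B_2)$, and define $\gVI$ and $\gVD$ in the
same way.

The first is a stochastic block model \citep{holland1983} on $N$ vertices with
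three groups $g_1,g_2,g_3$, where $|g_i|/N\to\lambda_i\in(0,1)$. Pairs are
joined independently, with probability $p_i\in(0,1)$ within $g_i$ and
$q_{ij}\in(0,1)$ between $g_i$ and $g_j$. The partitions are
\[
A=\{V\},\qquad B_1=\{g_1,\ g_2\cup g_3\},\qquad B_2=\{g_3,\ g_1\cup g_2\}.
\]
Put $W_i=\lambda_i^2p_i/2$ and $w_{ij}=\lambda_i\lambda_jq_{ij}$ for $i<j$, and
let $T$ be the sum of these six numbers. As in BSM, set
\[
\begin{aligned}
U_{23}&=W_2+W_3+w_{23},&\qquad C_{1\cdot}&=w_{12}+w_{13},\\
U_{12}&=W_1+W_2+w_{12},&\qquad C_{\cdot3}&=w_{23}+w_{13}.
\end{aligned}
\]
Below, $H$ denotes the Shannon entropy of a probability vector, so that
$\LVI(x)=|x|\,H(x/|x|)$ for $x\ne0$.

\begin{theorem}[Inter-community split awareness]\label{thm:inter}
With probability one, as $N\to\infty$:

\smallskip
\noindent(i) If $\lambda_1q_{12}>\lambda_3q_{23}$, then
$N^{-2}\gMK\to\lambda_2(\lambda_1q_{12}-\lambda_3q_{23})>0$.

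\smallskip
\noindent(ii) If $U_{23}>\max\{C_{1\cdot},W_1\}$,
$\lambda_1^2p_1\ge\lambda_3^2p_3$ and $\lambda_1q_{12}>\lambda_3q_{23}$, then
\[
\gVI\to H(W_1/T,U_{23}/T,C_{1\cdot}/T)-H(W_3/T,U_{12}/T,C_{\cdot3}/T)>0.
\]

\noindent(iii) If $U_{23}>\max\{C_{1\cdot},W_1\}$,
$U_{12}>\max\{C_{\cdot3},W_3\}$ and $W_1+w_{12}>W_3+w_{23}$, then
\[
\gVD\to(U_{12}-U_{23})/T>0.
\]
\end{theorem}

\begin{remark}
In (ii), BSM also assume $U_{12}>\max\{C_{\cdot3},W_3\}$, which our proof does
not use. Their equal-sized corollary is the case $\lambda_i=1/3$, $p_i=p$. There
all the hypotheses hold once $q_{12}>q_{23}$ and $p+q_{23}>q_{12}+q_{13}$.
\end{remark}

\subsection{Intra-community split awareness}

The second model has four groups, of sizes $|g_1|=|g_3|=n_1$ and
$|g_2|=|g_4|=n_2$. Thus $N=2(n_1+n_2)$, and the ratio $r=n_1/n_2$ is fixed.
Pairs are joined independently, with probability $p_1$ within $g_1\cup g_2$,
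$p_2$ within $g_3\cup g_4$, and $q$ otherwise, where $p_1,p_2,q\in(0,1)$. The
partitions are
\[
A=\{g_1\cup g_2,\ g_3\cup g_4\},\qquad
B_1=\{g_1,\ g_2,\ g_3\cup g_4\},\qquad
B_2=\{g_1\cup g_2,\ g_3,\ g_4\}.
\]
In terms of the vector $v=(r/2,\ 1/(2r),\ 1)$, the constants of BSM are
\[
K=r+r^{-1}+2,\qquad D=(p_1+p_2)|v|+qK,\qquad \Phi=1+|v|-\max_iv_i,
\]
\[
F_r(p)=p\,|v|\,H\Bigl(\frac{v}{|v|}\Bigr)
+(p+qK)\,H\Bigl(\frac{p}{p+qK},\frac{qK}{p+qK}\Bigr).
\]

\begin{theorem}[Intra-community split awareness]\label{thm:intra}
Suppose that $p_1>p_2$. With probability one, as $N\to\infty$:

\smallskip
\noindent(i) $N^{-2}\gMK\to r(p_1-p_2)/\{4(r+1)^2\}>0$.

\smallskip
\noindent(ii) $\gVI\to\{F_r(p_1)-F_r(p_2)\}/D>0$.

\smallskip
\noindent(iii)
$\gVD\to\{(p_1-p_2)(\Phi-1)+\min(p_1,qK)-\min(p_2,qK)\}/D>0$.
If $p_2>qK$, this limit is $(p_1-p_2)(\Phi-1)/D$.
\end{theorem}

\begin{remark}
BSM state (iii) only for $p_2>qK$. An equivalent form of the general limit
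occurs in their proof, but they determine its sign only under that condition.
Their equal-sized corollary is the case $r=1$, where $K=4$, $\Phi=2$ and
$\LVI(v)=3\log2$. The ordering in that corollary therefore holds without the
assumption $p_2>4q$.
\end{remark}

\section{Conclusion}

Splitting a block divides one edge class and enlarges the cut class. These two
effects are the two terms of Lemma~\ref{lem:split}. In the inter-community model
the second term vanishes in the limit, leaving a comparison of two profiles of
equal mass. In the intra-community model the profiles are proportional, so
homogeneity gives the strict inequality and the second term can only add to it.
Lemma~\ref{lem:limit} is not tied to either model, and it reduces other
comparisons of splits to a computation of expected edge counts in the same way.

\begin{thebibliography}{99}

\bibitem[Bhattacharyya et~al.(2026)]{bsm2026}
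S.~Bhattacharyya, H.~Sang, and B.~Mallick.
On graph-informed distance metrics for comparing graph partitions.
arXiv:2607.27689, 2026.

\bibitem[Cover and Thomas(1991)]{cover1991}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, 1991.

\bibitem[Gr\"unwald and Dawid(2004)]{grunwald2004}
P.~D. Gr\"unwald and A.~P. Dawid.
Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision
theory. \emph{The Annals of Statistics}, 32(4):1367--1433, 2004.

\bibitem[Holland et~al.(1983)]{holland1983}
P.~W. Holland, K.~B. Laskey, and S.~Leinhardt.
Stochastic blockmodels: First steps.
\emph{Social Networks}, 5(2):109--137, 1983.

\bibitem[Meil\u{a}(2007)]{meila2007}
M.~Meil\u{a}.
Comparing clusterings---an information based distance.
\emph{Journal of Multivariate Analysis}, 98(5):873--895, 2007.

\bibitem[Mirkin and Chernyi(1970)]{mirkin1970}
B.~G. Mirkin and L.~B. Chernyi.
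Measurement of the distance between distinct partitions of a finite set of
objects. \emph{Avtomatika i Telemekhanika}, 5:120--127, 1970.

\bibitem[Poulin and Th\'eberge(2020)]{poulin2020}
V.~Poulin and F.~Th\'eberge.
Comparing graph clusterings: Set partition measures vs.\ graph-aware measures.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence},
43(6):2127--2132, 2020. arXiv:1806.11494.

\bibitem[Rabbany and Za\"{\i}ane(2014)]{rabbany2014}
R.~Rabbany and O.~R. Za\"{\i}ane.
Generalization of clustering agreements and distances for overlapping clusters
and network communities. arXiv:1412.2601, 2014.

\bibitem[van Dongen(2000)]{dongen2000}
S.~van Dongen.
Performance criteria for graph clustering and Markov cluster experiments.
Technical report, CWI, Amsterdam, 2000.

\bibitem[Wade and Ghahramani(2018)]{wade2018}
S.~Wade and Z.~Ghahramani.
Bayesian cluster analysis: Point estimation and credible balls (with
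discussion). \emph{Bayesian Analysis}, 13(2):559--626, 2018.

\bibitem[Xiang et~al.(2012)]{xiang2012}
Q.~Xiang, Q.~Mao, K.~M.~A. Chai, H.~L. Chieu, I.~W.-H. Tsang, and Z.~Zhao.
A split-merge framework for comparing clusterings.
In \emph{Proceedings of the 29th International Conference on Machine Learning},
2012. arXiv:1206.6475.

\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{thm:metric} and \ref{thm:cutmetric}}

This is the argument of BSM, condensed and included for completeness.

\begin{proof}
The block of $\varphi(P)$ containing $\star$ determines $E_0(P)$. If $P$ is
contiguous, then $E_0(P)$ determines $P$: in the graph $(V,E\setminus E_0(P))$
each block is connected and no edge leaves a block, so the blocks are the
components. Hence $P\mapsto\varphi(P)$ and $P\mapsto E_0(P)$ are injective on
$\Pi_G(V)$, and the pullback of a metric by an injection is a metric.
\end{proof}

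\section{Proof of Lemmas \ref{lem:split} and \ref{lem:limit}}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The set $E_0(B)$ is $E_0(A)$ together with $c$ further edges, so $\dMK(A,B)=c$.
In Table~\ref{tab:split}, only the first row and the third column can have more
than one non-zero entry. Hence the right side of \eqref{eq:rowcol} is
$L(a,b,c)+L(c,\eta)$, and $|X|=m+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $Y_N$ be any of $a$, $b$, $c$, $|E_0(A)|$ and $m$. It is a sum of
independent indicators, so $\operatorname{Var}Y_N\le\EE Y_N=O(s_N)$ and
\[
\EE\sum_N\Bigl(\frac{Y_N-\EE Y_N}{s_N}\Bigr)^2
=\sum_N\frac{\operatorname{Var}Y_N}{s_N^2}<\infty.
\]
The random series is therefore finite almost surely, and its terms tend to zero.
Since $s_N\to\infty$, we get $(a,b,c)/s_N\to x$, $\eta/s_N\to z$ and
$(m+1)/s_N\to\tau$ almost surely; in particular $m>0$ for all large $N$. This
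gives the first limit. For the second, divide the numerator and denominator in
Lemma~\ref{lem:split} by $s_N$ and use the homogeneity and continuity of $L$.
\end{proof}

\section{Proof of Theorem \ref{thm:local}}

\begin{proof}
Suppose that two pairs $(R,S)$ and $(R',S')$ of partitions of $E^\star$ have the
same contingency table, after reordering rows and columns. Any bijections
$R_i\cap S_j\to R'_i\cap S'_j$ combine into a permutation that carries $R$ to
$R'$ and $S$ to $S'$. So a permutation-invariant $\phi$ is a function of the
table. With $A$ fixed, the profile determines Table~\ref{tab:split} up to
reordering, because $\eta$ is fixed and the remaining diagonal entries are the
edge counts of the blocks of $A$ with one copy of $a+b+c$ removed.

By the same argument, a permutation-invariant $\rho$ is a function of the sizes
of the four cells in the Venn diagram of its arguments. For $E_0(A)$ and
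$E_0(B)$ these are $\eta-1$, $0$, $c$ and $m-\eta+1-c$.

Thus $F_A(B)=d_G(A,B)$ is determined by $(a,b,c)=\mu\alpha$, where $\mu>0$
because the block being split is connected. Its value does not depend on which
piece is called $C_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:inter}}

\begin{proof}
Divided by $N^2$, the expected numbers of edges within $g_i$ and between $g_i$
and $g_j$ tend to $W_i$ and $w_{ij}$. So Lemma~\ref{lem:limit} applies to $B_1$
and $B_2$ with $s_N=N^2$, $z=0$, $\tau=T$ and the respective limiting profiles
\[
x=(W_1,U_{23},C_{1\cdot}),\qquad y=(W_3,U_{12},C_{\cdot3}),\qquad |x|=|y|=T.
\]
As $L(\cdot,0)=0$, almost surely
\[
N^{-2}\gMK\to x_3-y_3,\qquad d(A,B_1)-d(A,B_2)\to\{L(x)-L(y)\}/T.
\]

(i) We have $x_3-y_3=w_{12}-w_{23}=\lambda_2(\lambda_1q_{12}-\lambda_3q_{23})>0$.

(ii) The limit is $H(x/T)-H(y/T)$, and the hypotheses say that
$x_2>\max\{x_1,x_3\}$, $x_1\ge y_1$ and $x_3>y_3$. Since $\sum_i(x_i-y_i)=0$, we
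may replace $|x|$ by $x_2$ on the right of \eqref{eq:gibbs}, which gives
\[
\LVI(x)-\LVI(y)\ \ge\ (x_1-y_1)\log\frac{x_2}{x_1}+(x_3-y_3)\log\frac{x_2}{x_3}\ >\ 0.
\]

(iii) By hypothesis the second entries of $x$ and $y$ are the largest, so
\[
\LVD(x)-\LVD(y)=U_{12}-U_{23}=W_1+w_{12}-W_3-w_{23}>0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:intra}}

\begin{proof}
Take $s_N=n_1n_2=rN^2/\{4(r+1)^2\}$. The expected profile of $B_k$ is
$p_k\bigl(\binom{n_1}{2},\binom{n_2}{2},n_1n_2\bigr)$, and
$\EE|E_0(A)|=q(n_1+n_2)^2$. So Lemma~\ref{lem:limit} applies to $B_k$ with
$x=p_kv$, $z=qK$ and $\tau=D$. Almost surely, $\gMK/s_N\to p_1-p_2$, which is
(i), and by homogeneity
\[
d(A,B_1)-d(A,B_2)\to\frac{(p_1-p_2)L(v)+\{L(p_1,z)-L(p_2,z)\}}{D}.
\]
This is the limit stated in (ii) and (iii), because
\[
p\,\LVI(v)+\LVI(p,z)=F_r(p),\qquad \LVD(v)=\Phi-1,\qquad \LVD(p,z)=\min(p,z).
\]
The term $(p_1-p_2)L(v)$ is positive, since $v$ has three positive entries. The
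term in braces is non-negative: this is clear for $\min(p,z)$, and for $\LVI$ it
is at least $(p_1-p_2)\log(1+z/p_1)$ by \eqref{eq:gibbs}.
\end{proof}

\end{document}
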